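# The Effective Rank of LoRA under Cross-Entropy: Tight Bounds for Prediction Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction alignment, introduced by Zheng and Proutiere, asks for the LoRA initialization whose fine-tuned logits are closest to those of full fine-tuning. Their model has one linearized layer, Kronecker-factored curvature and a quadratic expansion of the loss. Under the squared loss, rank-$r$ LoRA then matches the best rank-$2r$ approximation of the whitened full update. Under cross-entropy, the known lower bound involves rank $2r$ and the known upper bound involves rank $r$.

We close this gap in the worst case, in the same model. Let $d$ and $\kappa$ bound the dimension and the condition number of the whitened loss curvature. Up to rounding, the largest rank that LoRA can always match within a factor $1+\varepsilon$ in squared error is

$$r+\Theta(r/L),\qquad L=\min\Big\{\frac dr,\ 1+\frac{\log\kappa}{\log(e+\varepsilon\log\kappa)}\Big\}.$$

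For rank $2r$ we find the exact worst-case factor. It equals $1$ if $d\le 3r$ and $1+(\kappa-1)^2/(8\kappa)$ if $d\ge 4r$. The hard instances are logistic regression tasks that satisfy the Kronecker assumptions exactly, and they remain hard when the loss is not expanded.

## 1 Introduction

LoRA [1] adapts a weight matrix by training a product $BA$ of two factors of rank $r$. Near an initialization $(A_0,B_0)$, it produces updates $B_0\Delta A+\Delta BA_0$, which can have rank $2r$. Zheng and Proutiere [2] proved that all $2r$ directions are useful under the squared loss and Kronecker-factored (K-FAC) curvature. The smallest distance between the predictions of LoRA and of full fine-tuning is then the error of a rank-$2r$ truncated SVD.

Language models are fine-tuned with cross-entropy, and there the picture in [2] is incomplete. The rank-$2r$ error is still a lower bound. The guarantee for their method, CG-LoRA, is the rank-$r$ error times the norm of an oblique projection. The ratio of these bounds can be arbitrarily large. We therefore ask: *how many of its $2r$ directions can LoRA be guaranteed to use under cross-entropy?*

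The difficulty is that training projects in the metric of the loss curvature, while alignment is measured in the Euclidean metric of the logits. Fitting one direction with $B_0$ can then amplify the part of the update that is not fitted, and controlling this amplification consumes rank. We obtain three results in the model of [2].

(a) We determine the number of usable directions beyond the first $r$, up to universal constants and rounding, for every dimension, condition number and tolerance (Theorem 4.1). In high dimension and for large $\kappa$, it has order $r/\log\kappa$ with no tolerance, and order $r\log\log\kappa/\log\kappa$ with any fixed positive tolerance.

(b) We compute exactly how far the optimum can be from the lower bound of [2] (Theorem 4.2). That bound is always attained in dimension at most $3r$. In dimension $3r+1$ it can already be off by an arbitrarily large factor.

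(c) We realize the hard instances as binary classification tasks (Proposition 4.4). The lower bounds are therefore not caused by the K-FAC approximation or by the expansion of the loss.

**Notation.** For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, let $\tau_k(M)=(\sum_{i>k}s_i^2)^{1/2}$. By the Eckart–Young theorem, this is the Frobenius distance from $M$ to the matrices of rank at most $k$. We write $\Pi_V$ for the Euclidean projection onto a subspace $V$. Given $\Phi\succ0$, we write $P_V$ for the projection onto $V$ that is orthogonal for $\langle x,y\rangle_\Phi=x^\top\Phi y$. The compression of a symmetric matrix $M$ to a subspace $Y$ is $M_Y=\Pi_YM|_Y$. Logarithms are natural, and

$$\gamma(\kappa)=\frac{(\kappa-1)^2}{4\kappa}.$$

## 2 Related work

**Low-rank adaptation.** LoRA-GA [3] and LoRA-One [4] initialize the factors from singular vectors of the gradient. The closest work is [2], which defines our objective and whitens the gradient with K-FAC factors [5]. Its Appendix E contains the best bounds for cross-entropy alignment that we know of. Liu and Ghezelbash [6] reuse its cross-entropy correction in an empirical study of partial whitening. Ye et al. [7] and Wen et al. [8] compute optimal low-rank steps in the curvature-weighted norm. In that norm the training projection is orthogonal and the Eckart–Young theorem applies, so the gap studied here does not arise.

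**Oblique projections.** The constant $\gamma(\kappa)$ comes from the inequalities of Kantorovich and Wielandt [9]. Controlling a Galerkin error through the norm of a projection is standard in numerical analysis [10].

Our upper bounds borrow three classical devices. Splitting a vector into spectral pieces is the main step in the proof of the Weyl–von Neumann theorem [11, Chapter X]. The subspaces in Lemma C.1 are controlled invariant subspaces in the sense of linear systems theory [12]. The use of Stiefel–Whitney classes to force a linear dependence goes back to Stiefel and Hopf; see [13].

## 3 Model and objective

### 3.1 LoRA under the cross-entropy loss

We recall the binary setting of [2, Appendix E.1]. One layer, with weight $W$ and pretrained value $W_0$, is fine-tuned on examples $(x_i,y_i)_{i\le n}$. The logit $f(W;x_i)$ has gradient $\delta_ih_i^\top$ at $W_0$. Let $J$ be the Jacobian of the $n$ logits and $\nabla$ the gradient of the total cross-entropy $\mathcal L_n$ at $W_0$. Let $p_i\in(0,1)$ be the pretrained probabilities and $\mathcal C_0=\operatorname{diag}(p_i(1-p_i))$.

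**Assumption 3.1 (K-FAC).** We have $J^\top J=S\otimes T$ and $J^\top\mathcal C_0J=S\otimes O$, where

$$S=\tfrac1n\sum_i h_ih_i^\top,\qquad T=\sum_i\delta_i\delta_i^\top,\qquad O=\sum_ip_i(1-p_i)\delta_i\delta_i^\top .$$

Take thin SVDs $S=U_SD_SU_S^\top$ and $T=U_TD_TU_T^\top$. The whitened curvature and, up to sign, the whitened Newton step are

$$\Phi=D_T^{-1/2}U_T^\top OU_TD_T^{-1/2}\succ0,\qquad N=\Phi^{-1}D_T^{-1/2}U_T^\top\nabla U_SD_S^{-1/2}.$$

In the notation of [2], $N=\Phi^{-1/2}F$.

The logits are linearized in $W$, and the loss is expanded to second order in the logits. Full fine-tuning minimizes this quadratic over all updates, giving the logit vector $\hat f$. LoRA minimizes it over the updates $B_0\Delta A+\Delta BA_0$, giving $\hat f_{A_0,B_0}$. Since $P_V=\Phi^{-1/2}\Pi_{\Phi^{1/2}V}\Phi^{1/2}$, the error formula of [2] reads as follows.

**Proposition 3.2** ([2, Appendix E.1]). *Under Assumption 3.1,*

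$$\|\hat f-\hat f_{A_0,B_0}\|_2=\|(I-P_V)N(I-\Pi_{V'})\|_F\ \ge\ \tau_{2r}(N),\tag{1}$$

*where $V=\operatorname{col}(D_T^{1/2}U_T^\top B_0)$ and $V'=\operatorname{col}(D_S^{1/2}U_S^\top A_0^\top)$.*

The multiclass problem for centered logits is reduced to the same form in [2, Appendix E.2], so our upper bounds apply there as well.

### 3.2 Objective: the effective rank

The spaces $V$ and $V'$ range over all subspaces of dimension at most $r$. Given $V$, the best $V'$ is the leading right singular space of $(I-P_V)N$. The optimal alignment error is therefore

$$\mathcal E_r(\Phi,N)=\min_{\dim V\le r}\tau_r\big((I-P_V)N\big).$$

We call $(\Phi,N)$ an *instance*. Its dimension and condition number are those of $\Phi$. Let $\mathcal I(d,\kappa)$ be the set of instances of dimension at most $d$ and condition number at most $\kappa$. In dimension at most $2r$ we have $\mathcal E_r=0$, because $I-P_V$ can be given rank at most $r$. We therefore assume $d>2r$.

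**Definition 3.3.** For $\varepsilon\ge0$, let $j^\star(r,d,\kappa,\varepsilon)$ be the largest $j\in\{0,\dots,r\}$ such that

$$\mathcal E_r(\Phi,N)^2\le(1+\varepsilon)\,\tau_{r+j}(N)^2\quad\text{for all }(\Phi,N)\in\mathcal I(d,\kappa).\tag{2}$$

The *effective rank* is $r+j^\star$.

Taking $V=\{0\}$ shows that (2) holds for $j=0$. The squared loss corresponds to $\kappa=1$, and the main theorem of [2] says that $j^\star=r$ in that case.

## 4 Solving the worst-case alignment problem

### 4.1 The effective rank

**Theorem 4.1.** *For all $r\ge1$, $d>2r$, $\kappa\ge1$ and $\varepsilon\ge0$,*

$$\Big\lfloor\frac r{12L}\Big\rfloor\le j^\star(r,d,\kappa,\varepsilon)\le\frac{30\,r}L,\qquad L=\min\Big\{\frac dr,\ 1+\frac{\log\kappa}{\log(e+\varepsilon\log\kappa)}\Big\}.$$

In particular, no bound $\mathcal E_r\le C\,\tau_{r+1}(N)$ holds for all instances with $C$ depending only on $r$.

The condition number reflects the confidence of the pretrained model. If all pretrained logits lie in $[-\beta,\beta]$, then $1/(4\cosh^2(\beta/2))\le p_i(1-p_i)\le1/4$. Hence $\kappa\le\cosh^2(\beta/2)$, and equality holds for the tasks of Proposition 4.4. In high dimension and with no tolerance, the second LoRA factor is thus worth $\Theta(r/(1+\beta))$ directions, up to rounding.

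### 4.2 The exact gap at rank $2r$

**Theorem 4.2.** *Let $d>2r$ and $p=\min\{d-2r,\,2r\}$. Over the instances of $\mathcal I(d,\kappa)$ with $\tau_{2r}(N)>0$,*

$$\sup\frac{\mathcal E_r(\Phi,N)^2}{\tau_{2r}(N)^2}=1+\gamma(\kappa)\max\Big\{0,\ 1-\frac rp\Big\}.$$

### 4.3 Hard fine-tuning tasks

In the hard instances, the large directions of $N$ are spread over several curvature levels and the remaining singular values equal one. The proof must allow $A_0$ to remove any $r$ directions of the residual, including those amplified by $B_0$. A trace inequality (Lemma B.1) shows that this removal repairs at most $r$ directions per level.

**Proposition 4.3.** *Let $1\le j\le r$ and $k=r+j$.*

*(i) For every integer $m\ge1$ and real $q\ge67$, there is an instance of dimension $k(m+1)$ and condition number $q^m$ with $\tau_k(N)^2=km$ and*

$$\mathcal E_r^2-\tau_k(N)^2\ \ge\ \frac q{64}\big(j(m+1)-r\big)-(r-j).$$

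*(ii) For $1\le p\le k$, $\kappa>1$ and $0\le\omega<\gamma(\kappa)$, there is an instance of dimension $k+p$ and condition number $\kappa$ with $\tau_k(N)^2=p$ and*

$$\mathcal E_r^2-\tau_k(N)^2\ \ge\ \omega\,(j+p-2r)-(r-j).$$

*In both cases $\Phi$ is diagonal and $N$ is square.*

Rescaling $\Phi$ does not change $P_V$, so the next result applies to these instances.

**Proposition 4.4.** *Let $\Phi$ be diagonal with largest entry $1/4$, and let $N$ be square. There is a sequence of binary classification tasks, with logits affine in $W$, that has the following properties.*

*(i) Each task satisfies Assumption 3.1 and has whitened curvature $\Phi$. The whitened Newton steps converge to $N$.*

*(ii) Suppose that full fine-tuning and linearized LoRA minimize the cross-entropy itself instead of its expansion. Then the distance between their logits converges to the error (1) for $(\Phi,N)$, uniformly in $(A_0,B_0)$.*

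## 5 Initializations that attain the bounds

### 5.1 Design choices

It suffices to choose $V$, since $A_0$ then follows from an SVD. We use two constructions.

*Bands.* Cut the spectrum of $\Phi$ into $\ell$ bands, and put in $V$ the component of a leading direction in each band. This costs $\ell$ dimensions per direction and replaces $\kappa$ by $\kappa^{1/\ell}$. Spare dimensions can be spent on the tail of $N$ to offset the remaining amplification.

*Chains.* Suppose that $\sum_{i<m}\Phi^iu_i=0$ for leading directions $u_i$ that are not all zero. Then $2(m-1)$ dimensions of $V$ remove one net direction with no loss, because $A_0$ cancels all the amplification.

The $\log\log\kappa$ gain comes from combining the two. We choose one vector per band so that the large part of the tail is left untouched and a short chain appears in the remaining problem.

### 5.2 Guarantees

**Proposition 5.1.** *Let $(\Phi,N)\in\mathcal I(d,\kappa)$ and $1\le j\le r$. For an integer $\ell\ge1$, put $\gamma_\ell=\gamma(\kappa^{1/\ell})$. Write $\tau=\tau_{r+j}(N)$.*

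*(i) If $j\ell\le r$, then $\mathcal E_r^2\le(1+\gamma_\ell)\,\tau^2$.*

*(ii) If $j\ell\le(1-\gamma_\ell)\,r$, then $\mathcal E_r\le\tau$.*

*(iii) If $2jd\le r^2$, then $\mathcal E_r\le\tau$.*

*(iv) If $3j\ell\le r$, then $\mathcal E_r^2\le\exp(\gamma_\ell\,j/r)\,\tau^2$.*

The initializations in (i)–(iii) and in Theorem 4.2 are computed from $\Phi$ and $N$ by eigendecompositions and linear solves. The proof of (iv) is topological and gives existence only.

**Remark 5.2.** The bounds agree to first order near the squared loss. Let $d\ge4r$ and $\gamma=\gamma(\kappa)$. Proposition 5.1(ii) with $\ell=1$ and Proposition 4.3(ii) with $p=r+j$ give

$$\lfloor(1-\gamma)r\rfloor\le j^\star(r,d,\kappa,0)\le\Big(1-\frac\gamma{1+2\gamma}\Big)r .$$

**Remark 5.3.** The cross-entropy version of CG-LoRA also aims to align the first gradient step. It takes $V$ and $V'$ to be the leading $r$-dimensional left and right singular spaces of $N$. By Lemma A.1, its squared error is $\tau_r(N)^2+\|P_VN(I-\Pi_{V'})\|_F^2$. It is therefore never smaller than $\tau_r(N)^2$.

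## 6 Conclusion

In the model of [2], the rank-$2r$ guarantee for the squared loss does not extend to cross-entropy. The best possible replacement has rank $r+\Theta(r/L)$, up to rounding. This is a worst-case statement about Euclidean logit error for LoRA without the term $\Delta B\Delta A$, and it makes no claim about typical language tasks.

We have not optimized the constants $12$ and $30$. It remains open to compute the initialization of Proposition 5.1(iv) efficiently, and to determine the complexity of evaluating $\mathcal E_r$ on a given instance.

## A Additional notation and preliminaries

Let $K_V=P_V-\Pi_V$. This map vanishes on $V$ and takes its values in $V$.

**Lemma A.1.** *For every matrix $E$,*

$$\|(I-P_V)E\|_F^2=\|E\|_F^2-\|\Pi_VE\|_F^2+\|K_VE\|_F^2 .\tag{3}$$

*If $\Phi$ has condition number at most $\kappa$, then $\|K_V\|_2^2\le\gamma(\kappa)$.*

*Proof.* We have $I-P_V=(I-\Pi_V)-K_V$, and the two terms have orthogonal ranges. This gives (3).

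The norm bound is a form of Wielandt's inequality. Write $\Phi=c(I+bH)$ with $c>0$, $\|H\|_2\le1$ and $b=(\kappa-1)/(\kappa+1)$. Let $x\perp V$, $v=P_Vx$ and $y=x-v$. Since $v^\top\Phi y=0$,

$$\|v\|^2=-v^\top y=b\,v^\top Hy\le b\|v\|\|y\| .$$

Also $\|y\|^2=\|x\|^2+\|v\|^2$. Hence $\|v\|^2\le\frac{b^2}{1-b^2}\|x\|^2=\gamma(\kappa)\|x\|^2$. ∎

**Deflation.** Given a subspace $V_1$, let $Y=(\Phi V_1)^\perp$, which is the range of $I-P_{V_1}$. Then $(\Phi_Y,(I-P_{V_1})N)$ is an instance on the Euclidean space $Y$, with no larger dimension or condition number. For $V_2\subset Y$, the restriction of $P_{V_2}$ to $Y$ is the $\Phi_Y$-orthogonal projection onto $V_2$, and

$$I-P_{V_1+V_2}=(I-P_{V_2})(I-P_{V_1}).\tag{4}$$

So $V$ can be built in stages.

**Bands.** Cover the spectrum of $\Phi$ by $\ell$ disjoint intervals whose endpoints have ratio at most $\kappa^{1/\ell}$. Let $H_1,\dots,H_\ell$ be the corresponding spectral subspaces, some of which may be zero.

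Call $V$ *banded* if $V=\bigoplus_b(V\cap H_b)$. For such $V$, the maps $P_V$, $\Pi_V$ and $K_V$ are block diagonal. Lemma A.1 applied in each block gives

$$\|K_V\|_2^2\le\gamma_\ell,\qquad\|K_V\|_F^2\le\gamma_\ell\dim V.\tag{5}$$

Given a matrix $E$, put $C=\sum_b\Pi_{H_b}EE^\top\Pi_{H_b}$. Then

$$\|ME\|_F^2=\operatorname{tr}(MCM^\top)\quad\text{for every block diagonal }M.\tag{6}$$

Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $C$. Their sum is $\|E\|_F^2$. Choose an orthonormal eigenbasis of $C$ in which each vector lies in one band, and let $Z_t$ be the span of the first $t$ vectors. This subspace is banded.

## B Proofs for the hard instances

### B.1 A trace inequality

**Lemma B.1.** *Consider an instance of dimension $d$, and put $\Sigma=\Phi^{-1}$ and $G=\Phi^{1/2}NN^\top\Phi^{1/2}$. Assume $G\succeq\Sigma^{-1}$. Let $I_0,\dots,I_m$ be disjoint intervals that cover $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$, and let $\omega\ge0$. Suppose that for each $\mu\in\{0,\dots,m\}$ there is an affine function $g_\mu$ with*

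$$G\succeq g_\mu(\Sigma),\qquad a\,g_\mu(a)\ge1+\omega\ \text{ for all }a\in I_\mu .$$

*Then $\mathcal E_r^2\ge d-2r+\omega\big(d-(m+2)r\big)$.*

*Proof.* We may assume $d>2r$, as the bound is otherwise nonpositive. Fix $V$ with $\dim V\le r$. Let $Y=(\Phi^{1/2}V)^\perp$ and $D=\dim Y\ge d-r$.

The residual is $R=(I-P_V)N=\Sigma^{1/2}\Pi_Y\Phi^{1/2}N$. Its nonzero squared singular values are the nonzero eigenvalues of

$$M=\Sigma_Y^{1/2}G_Y\Sigma_Y^{1/2}.$$

Since $G_Y\succeq(\Sigma^{-1})_Y\succeq(\Sigma_Y)^{-1}$, we have $M\succeq I$. Write $M=I+\Theta_1+\Theta_2$, where $\Theta_1$ carries the $r$ largest eigenvalues of $M-I$ and $\Theta_2\succeq0$ carries the others. Then

$$\tau_r(R)^2=D-r+\operatorname{tr}\Theta_2 .$$

Let $Y_\mu\subset Y$ be the spectral subspace of $\Sigma_Y$ for $I_\mu$. The eigenvalues of $\Sigma_Y$ lie between the extreme eigenvalues of $\Sigma$, so $Y$ is the orthogonal sum of the $Y_\mu$.

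Because $g_\mu$ is affine, compressing $G\succeq g_\mu(\Sigma)$ gives $G_Y\succeq g_\mu(\Sigma_Y)$. Hence $M\succeq\Sigma_Yg_\mu(\Sigma_Y)$. Every unit vector $y\in Y_\mu\cap\ker\Theta_1$ therefore satisfies

$$y^\top\Theta_2y=y^\top My-1\ge\omega .$$

The spaces $Y_\mu\cap\ker\Theta_1$ are mutually orthogonal, and each has dimension at least $\dim Y_\mu-r$. Thus $\operatorname{tr}\Theta_2\ge\omega(D-(m+1)r)$. The claim follows from $D\ge d-r$. ∎

### B.2 Proof of Proposition 4.3

In both parts we specify a diagonal $\Sigma$ and a matrix $G=\Sigma^{-1}+\Gamma$, where $\Gamma\succeq0$ has rank $k$. We set $\Phi=\Sigma^{-1}$ and $N=(\Sigma^{1/2}G\Sigma^{1/2})^{1/2}$. Then $NN^\top-I$ is positive semidefinite of rank $k$. So $\tau_k(N)^2=d-k$, where $d$ is the dimension of the instance. Once its hypotheses are checked, Lemma B.1 gives

$$\mathcal E_r^2-\tau_k(N)^2\ge\omega\big(d-(m+2)r\big)-(r-j).\tag{7}$$

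*Part (i).* Let $\mathbf 1\in\mathbb R^{m+1}$ be the all-ones vector, and take

$$\Sigma=\operatorname{diag}(1,q,\dots,q^m)\otimes I_k,\qquad\Gamma=q\,\mathbf 1\mathbf 1^\top\otimes I_k .$$

We claim that for $\mu=0,\dots,m$,

$$q^\mu G+q^{-\mu}\Sigma\succeq\tfrac{q-1}4\,I.\tag{8}$$

It suffices to check this on one copy of $\mathbb R^{m+1}$. At $z=(z_0,\dots,z_m)$, the quadratic form on the left is at least

$$\mathcal Q=\sum_{i\ne\mu}q^{|i-\mu|}z_i^2+q\Big(\sum_iz_i\Big)^2 .$$

Clearly $\sum_{i\ne\mu}z_i^2\le\mathcal Q/q$. Applying Cauchy–Schwarz to $z_\mu=\sum_iz_i-\sum_{i\ne\mu}z_i$ gives

$$z_\mu^2\le\Big(\frac1q+\sum_{i\ne\mu}q^{-|i-\mu|}\Big)\mathcal Q\le\Big(\frac1q+\frac2{q-1}\Big)\mathcal Q .$$

Hence $\|z\|^2\le4\mathcal Q/(q-1)$, which proves (8).

By (8), $G\succeq g_\mu(\Sigma)$ for $g_\mu(a)=q^{-\mu}\big(\frac{q-1}4-q^{-\mu}a\big)$. The intervals $I_\mu=[q^\mu/8,\,q^{\mu+1}/8)$ cover $[1,q^m]$.

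For $a\in I_\mu$, put $x=q^{-\mu}a\in[1/8,q/8)$. Then $a\,g_\mu(a)=x(\frac{q-1}4-x)$ is concave in $x$. Evaluating at the endpoints gives

$$a\,g_\mu(a)\ge\min\Big\{\frac{2q-3}{64},\frac{q(q-2)}{64}\Big\}\ge1+\frac q{64},$$

because $q\ge67$. Now apply (7) with $\omega=q/64$ and $d=k(m+1)$.

*Part (ii).* Take $\Sigma=(\operatorname{diag}(1,\kappa)\otimes I_p)\oplus I_{k-p}$. Let $X=\{(1,-1)\otimes x:x\in\mathbb R^p\}$, a subspace of the first summand. Let $\Gamma=s(I-\Pi_X)$ with $s>0$, which has rank $k$.

The compressions of $\Sigma$ and $\Sigma^{-1}$ to $X$ are the scalars

$$\bar a=\frac{1+\kappa}2,\qquad\bar b=\frac{1+\kappa}{2\kappa},\qquad\text{with }\ \bar a\bar b=1+\gamma(\kappa).$$

Put $I_0=[1,\bar a)$ and $I_1=[\bar a,\kappa]$. Let $g_\mu$ be the chord of the convex function $a\mapsto(1+\omega)/a$ over $I_\mu$. Then $a\,g_\mu(a)\ge1+\omega$ on $I_\mu$.

Moreover, $g_\mu(\bar a)=(1+\omega)/\bar a<\bar b$. So the compression of $\Sigma^{-1}-g_\mu(\Sigma)$ to $X$ is positive definite. Taking a Schur complement shows that $G-g_\mu(\Sigma)\succ0$ for both values of $\mu$ when $s$ is large. Now apply (7) with $m=1$ and $d=k+p$. ∎

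### B.3 Proof of Proposition 4.4

Write $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_d)$. Choose $\pi_a\in(0,1)$ with $\pi_a(1-\pi_a)=\phi_a$. The inputs are the pairs $(a,b)\in\{1,\dots,d\}^2$, the pretrained weight is $W_0=0$, and

$$f(W;(a,b))=\log\frac{\pi_a}{1-\pi_a}+e_a^\top We_b .$$

Include each input $\nu$ times. For large $\nu$, the labels can be chosen so that the fraction of ones at $(a,b)$ is

$$\bar y_{ab}=\pi_a-\nu^{-1/2}\phi_aN_{ab}+O(1/\nu).$$

(i) Here $\delta=e_a$ and $h=e_b$, so $S=I/d$, $T=\nu dI$ and $O=\nu d\Phi$. Also $J^\top J=\nu I$ and $J^\top\mathcal C_0J=\nu I\otimes\Phi$. Thus Assumption 3.1 holds and the whitened curvature is $\Phi$. Since $\nabla_{ab}=\nu(\pi_a-\bar y_{ab})$, the whitened Newton step is $\nu^{-1/2}\Phi^{-1}\nabla=N+O(\nu^{-1/2})$.

(ii) Write $W=\nu^{-1/2}X$. Euclidean distances between logit vectors become Frobenius distances between matrices $X$. By Taylor's theorem, the convex functions $\psi_\nu(X)=\mathcal L_n(\nu^{-1/2}X)-\mathcal L_n(0)$ converge uniformly on bounded sets to

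$$\psi(X)=\sum_{a,b}\phi_a\big(N_{ab}X_{ab}+\tfrac12X_{ab}^2\big).$$

This is the quadratic loss of the instance $(\Phi,N)$.

Let $X_{\mathcal S}$ minimize $\psi$ over a linear subspace $\mathcal S$. It lies in the fixed bounded set $\{\psi\le0\}$. On $\mathcal S$ we have

$$\psi(X)\ge\psi(X_{\mathcal S})+\tfrac12(\min_a\phi_a)\|X-X_{\mathcal S}\|_F^2 .$$

Fix $\rho>0$. For $\nu$ beyond a threshold independent of $\mathcal S$, the function $\psi_\nu$ exceeds $\psi_\nu(X_{\mathcal S})$ on the sphere of radius $\rho$ around $X_{\mathcal S}$ in $\mathcal S$. By convexity, its minimizer over $\mathcal S$ exists and lies inside that sphere. Applying this to the whole space and to $\mathcal S=\{B_0\Delta A+\Delta BA_0\}$ proves the claim. ∎

## C Proof of Proposition 5.1

### C.1 Parts (i) and (ii)

We may assume that the dimension exceeds $2r$. Write $N=N_0+E$, where $N_0$ is a best rank-$(r+j)$ approximation, so that $\|E\|_F=\tau$. Let $U\supset\operatorname{col}(N_0)$ have dimension $r+j$, and let $V_0\subset U$ have dimension $j$. Put $t=r-j\ell$ and

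$$V=Z_t+\sum_b\Pi_{H_b}V_0 .$$

This space is banded, has dimension at most $r$, and contains $V_0$. Hence $(I-P_V)N_0$ has rank at most $r$, and $\mathcal E_r\le\|(I-P_V)E\|_F$. Part (i) follows from (3) and (5).

For part (ii), note that $V$ contains $Z_t$ and that $K_V$ vanishes on $Z_t$. By (5) and (6),

$$\|\Pi_VE\|_F^2\ge t\lambda_{t+1},\qquad\|K_VE\|_F^2\le\lambda_{t+1}\|K_V\|_F^2\le r\gamma_\ell\lambda_{t+1}.$$

The hypothesis says $t\ge r\gamma_\ell$. So (3) gives $\|(I-P_V)E\|_F\le\tau$. ∎

### C.2 Removing one direction

**Lemma C.1 (chains).** *Let $N=N_0+E$, where $\operatorname{col}(N_0)\subset U$ and $\dim U=k$. Suppose that $u_0,\dots,u_{m-1}\in U$ are not all zero and $\sum_i\Phi^iu_i=0$. Then some $V$ of dimension at most $2(m-1)$ satisfies*

$$\tau_{k-1}\big((I-P_V)N\big)\le\|E\|_F .$$

*Proof.* Let $s$ be the largest index with $u_s\ne0$. The relation forces $s\ge1$. Put $x_1=u_s$ and $x_{i+1}=\Phi x_i+u_{s-i}$ for $1\le i\le s$. Then $x_{s+1}=0$.

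Let $X=\operatorname{span}(x_1,\dots,x_s)$ and $V=X+\Phi X$, so that $\dim V\le2(m-1)$. Put $c=\dim V-\dim X$.

By construction, $V\subset X+U$ and $0\ne x_1\in X\cap U$. Hence

$$\dim(I-P_V)U=\dim(U+V)-\dim V\le(k+\dim X-1)-\dim V=k-1-c .$$

If $z\perp V$ and $x\in X$, then $\langle x,P_Vz\rangle_\Phi=(\Phi x)^\top z=0$. So the range of $K_V$ lies in the $\Phi$-orthogonal complement of $X$ in $V$, and $\operatorname{rank}K_V\le c$. Finally,

$$(I-P_V)N=\big[(I-P_V)N_0-K_VE\big]+(I-\Pi_V)E .$$

The bracket has rank at most $k-1$, and the last term has Frobenius norm at most $\|E\|_F$. ∎

The next lemma uses three standard facts about real vector bundles and cohomology modulo $2$ [13, §4].

1. The total Stiefel–Whitney class is multiplicative under direct sums, and equals $1$ for a trivial bundle.
2. If a bundle of rank $R$ over a compact manifold has $s$ everywhere independent sections, its classes vanish in degrees above $R-s$.
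3. By the Künneth formula, the cohomology ring of $\prod_b\mathbb{RP}^{n_b}$ is generated over $\mathbb F_2$ by degree-one classes $a_b$, subject only to $a_b^{n_b+1}=0$. The $b$-th tautological line bundle has total class $1+a_b$.

**Lemma C.2.** *Let $(\Phi,N)\in\mathcal I(d,\kappa)$, and let $k,\ell,m\ge1$ be integers.*

*(a) If $mk>d$, some $V$ with $\dim V\le2(m-1)$ satisfies $\tau_{k-1}((I-P_V)N)\le\tau_k(N)$.*

*(b) In all cases, some $V$ with $\dim V\le\ell+2(m-1)$ satisfies*

$$\tau_{k-1}\big((I-P_V)N\big)^2\le\Big(1+\frac{\ell\gamma_\ell}{mk}\Big)\tau_k(N)^2 .$$

*Proof.* We may take $d$ to be the actual dimension. We may also assume $d\ge k$, since otherwise $V=\{0\}$ works. Write $N=N_0+E$ with $\|E\|_F=\tau_k(N)$, $\operatorname{col}(N_0)\subset U$ and $\dim U=k$.

If $mk>d$, the map $U^m\to\mathbb R^d$, $(u_i)\mapsto\sum_{i<m}\Phi^iu_i$, has a nonzero kernel. Lemma C.1 then proves (a), and also (b) in this case. From now on assume $t:=mk-1<d$.

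*Step 1: a family of projections that barely amplify $E$.* Let $H_b'=H_b\cap Z_t^\perp$ and $\mathcal B=\{b:H_b'\ne0\}$. Since $Z_t$ is banded, $\sum_b\dim H_b'=d-t$. The product of real projective spaces

$$\mathcal M=\prod_{b\in\mathcal B}\mathbb P(H_b')$$

therefore has dimension $D=d-t-|\mathcal B|$.

A point $w\in\mathcal M$ is a family of mutually orthogonal lines $w_b\subset H_b'$. Define

$$V_w=\bigoplus_b\Phi^{-1}w_b,\qquad Q_w=I-P_{V_w},\qquad Y_w=\Big(\bigoplus_bw_b\Big)^\perp .$$

The space $V_w$ is banded and has dimension at most $\ell$. The range of $Q_w$ is $Y_w$, which contains $Z_t$. So $Q_w$ fixes $Z_t$ pointwise.

Write $C=C'+C''$, where $C'$ carries the first $t$ eigenvalues. Then $Q_wC'Q_w^\top=C'$. Applying (3) and (5) to $(C'')^{1/2}$ gives

$$\operatorname{tr}(Q_wC''Q_w^\top)\le\operatorname{tr}C''+\ell\gamma_\ell\lambda_{t+1}.$$

Also $\lambda_{t+1}\le\|E\|_F^2/(t+1)$. By (6),

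$$\|Q_wE\|_F^2\le\Big(1+\frac{\ell\gamma_\ell}{mk}\Big)\|E\|_F^2\quad\text{for every }w\in\mathcal M.\tag{9}$$

*Step 2: some member of the family admits a chain.* Consider the linear maps

$$\mathcal K_w:U^m\to Y_w,\qquad\mathcal K_w(u_0,\dots,u_{m-1})=\sum_{i<m}(\Phi_{Y_w})^i\,Q_wu_i .$$

They depend continuously on $w$. The spaces $Y_w$ form a vector bundle over $\mathcal M$ of rank $d-|\mathcal B|=D+t$.

The direct sum of this bundle with the tautological line bundles is trivial. By facts 1 and 3, its total class is

$$\prod_b(1+a_b)^{-1}=\prod_b\big(1+a_b+\dots+a_b^{n_b}\big),\qquad n_b=\dim H_b'-1 .$$

The component of degree $D=\sum_bn_b$ is $\prod_ba_b^{n_b}\ne0$.

If every $\mathcal K_w$ were injective, the bundle would have $mk=t+1$ everywhere independent sections. For $D=0$ this exceeds its rank. For $D\ge1$, fact 2 would make the class of degree $D$ vanish. Hence $\mathcal K_w$ has a nonzero kernel for some $w$, which we fix.

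*Step 3: conclusion.* If $Q_w$ is not injective on $U$, then $Q_wN_0$ has rank at most $k-1$. By (9), $V=V_w$ works.

Otherwise, a nonzero kernel element of $\mathcal K_w$ gives a nontrivial relation among vectors of the $k$-dimensional space $Q_wU$. Apply Lemma C.1 to the deflated instance $(\Phi_{Y_w},\,Q_wN_0+Q_wE)$. It yields $V_2\subset Y_w$ of dimension at most $2(m-1)$. By (4) and (9), $V=V_w+V_2$ works. ∎

### C.3 Parts (iii) and (iv)

Apply Lemma C.2 successively with $k=r+j,\ r+j-1,\dots,r+1$, deflating after each step. By (4), the last residual is $(I-P_V)N$, where $V$ is the sum of the $j$ subspaces obtained.

For (iii), use part (a) with $m=\lfloor d/k\rfloor+1$. Each step uses at most $2d/r$ dimensions and loses nothing. Thus $\dim V\le2jd/r\le r$ and $\tau_r((I-P_V)N)\le\tau$.

For (iv), use part (b) with $m=\ell$. Each step uses at most $3\ell$ dimensions and loses a factor of at most $1+\gamma_\ell/r$. Thus $\dim V\le r$ and

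$$\mathcal E_r^2\le(1+\gamma_\ell/r)^j\,\tau^2\le\exp(\gamma_\ell\,j/r)\,\tau^2 .\qquad∎$$

## D Proofs of the main theorems

### D.1 Proof of Theorem 4.1

Put $\Lambda=\log\kappa$ and $\theta=\log(e+\varepsilon\Lambda)\ge1$, so that $L=\min\{d/r,\,1+\Lambda/\theta\}$.

*Inequality (2) fails when $30r/L<j\le r$.* In this case $L>30$, so $L\le1+\Lambda/\theta\le2\Lambda/\theta$. Let $m=\lfloor3r/j\rfloor$ and $q=\kappa^{1/m}$. Then

$$3\le m<\frac L{10}\le\frac\Lambda{5\theta},\qquad q>e^{5\theta}\ge e^4e^\theta>54(e+\varepsilon\Lambda)>67 .$$

The instance of Proposition 4.3(i) has condition number $\kappa$. Its dimension is at most $4rm<rL\le d$.

Since $j(m+1)>3r$ and $q>64$, it satisfies $\mathcal E_r^2-\tau_{r+j}^2>qr/64$. Also $\tau_{r+j}^2\le2rm$. Therefore

$$\frac{\mathcal E_r^2}{\tau_{r+j}^2}-1>\frac q{128m}\ge\frac{54\,\varepsilon\Lambda}{128\,\Lambda/5}\ge\varepsilon .$$

*Inequality (2) holds when $1\le j\le r/(12L)$.* If $L=d/r$, Proposition 5.1(iii) applies.

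Otherwise $L=1+\Lambda/\theta$. Take $\ell=\lfloor r/(3j)\rfloor\ge4L-1\ge4\Lambda/\theta$. Then $3j\ell\le r$ and $\kappa^{1/\ell}\le e^{\theta/4}$. In particular $\gamma_\ell\le e^{\theta/4}/4$. There are three cases.

- If $\theta\le4$, then $\gamma_\ell\le\gamma(e)<2/3$. Proposition 5.1(ii) applies.
- If $\gamma_\ell\le\varepsilon$, Proposition 5.1(i) applies.
- Suppose $\theta>4$ and $\varepsilon<\gamma_\ell$. Then $\varepsilon\Lambda=e^\theta-e\ge e^\theta/2$, so $\Lambda\ge e^\theta/(2\varepsilon)\ge2e^{3\theta/4}$. Using $\theta\le4e^{\theta/4}$, we get
$$x:=\frac{\gamma_\ell\,j}r\le\frac{\gamma_\ell}{3\ell}\le\frac{\theta e^{\theta/4}}{48\Lambda}\le\frac{e^{\theta/2}}{12\Lambda}\le\min\Big\{1,\frac\varepsilon6\Big\}.$$
Hence $e^x\le1+2x\le1+\varepsilon$, and Proposition 5.1(iv) gives (2). ∎

### D.2 Proof of Theorem 4.2

*Lower bound.* If $p\le r$ or $\kappa=1$, the claimed value is $1$, and the bound follows from (1). Otherwise take $j=r$ in Proposition 4.3(ii). The instance has dimension $2r+p\le d$ and ratio at least $1+\omega(p-r)/p$. Let $\omega\uparrow\gamma(\kappa)$.

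*Upper bound.* Let $U$ be a leading $2r$-dimensional left singular space of $N$, and put $E=(I-\Pi_U)N$. Thus $\|E\|_F=\tau_{2r}(N)$.

Put $M=P_UE=K_UE$. By Lemma A.1, $\|M\|_F^2\le\gamma(\kappa)\|E\|_F^2$. The columns of $M$ lie in $U$, and $\operatorname{rank}M\le\operatorname{rank}E\le d-2r$. Hence $\operatorname{rank}M\le p$.

For any $r$-dimensional $V\subset U$, the matrix $(I-P_V)\Pi_UN$ has rank at most $r$. Moreover, $\Pi_VE=0$ and $P_VE=P_VM$. So (3) gives

$$\mathcal E_r^2\le\|E\|_F^2+\|P_VM\|_F^2 .\tag{10}$$

Choose a $p$-dimensional space $U'$ with $\operatorname{col}(M)\subset U'\subset U$. Let $V_0$ be its $\Phi$-orthogonal complement in $U$, which has dimension $2r-p$.

If $p\le r$, take $V\subset V_0$. Then $P_VM=0$, and (10) proves the claim.

If $p>r$, let $v_1,\dots,v_p$ be an orthonormal eigenbasis of $\Phi_{U'}$, ordered so that $\|M^\top v_i\|$ is nondecreasing. Take

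$$V=V_0+\operatorname{span}(v_1,\dots,v_{p-r}),$$

which has dimension $r$. The $v_i$ are orthogonal in both inner products, so $P_VM=\sum_{i\le p-r}v_iv_i^\top M$. Therefore

$$\|P_VM\|_F^2\le\frac{p-r}p\|M\|_F^2\le\Big(1-\frac rp\Big)\gamma(\kappa)\|E\|_F^2 .$$

Together with (10), this completes the proof. ∎
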